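# One Bet Is Enough: A Short Proof That Honest Feedback Can Be Elicited with a Balanced Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Miller, Resnick, and Zeckhauser (2002) study risk-neutral buyers who receive conditionally independent and identically distributed signals of a seller's type. There are finitely many signals, finitely many types (at least two), and three or more buyers. They show that, for generic commonly known distributions, balanced transfers can make honest reporting a strict Nash equilibrium. This paper gives a shorter proof. Each buyer bets on a single event: that another buyer will announce one designated signal. Generically, different signals imply different probabilities for this event. A lie then costs the buyer a positive multiple of the squared difference between two such probabilities.

## 1 Introduction

A buyer who rates a seller is describing an experience that nobody else observed. The operator of a rating system cannot audit that description, but it can compare it with what other buyers say. Miller, Resnick, and Zeckhauser (2002, hereafter MRZ) show that such comparisons are generically enough. Their main result, Proposition 1 of their paper, provides transfers that sum to zero and make honesty each buyer's unique best response to the honesty of the others.

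The proofs we know of treat a buyer's information as a vector. MRZ score his entire forecast of a peer's signal and appeal to Jensen's inequality. The shortest incentive argument we know in the later literature, due to Kamble et al. (2018), compares vectors of likelihoods by the Cauchy–Schwarz inequality. Either way, one must establish an inequality, identify its equality case, and show that this case is rare.

We show that one number can replace the vector. That number is the probability the buyer assigns to his peer's receiving one fixed signal. A single example shows that it generically identifies the buyer's own signal. The incentive argument then reduces to the identity $2xy-y^2=x^2-(x-y)^2$.

Section 2 reviews the work on which we draw. Section 3 states and proves the theorem, and then shows that a small change to the bet covers every distribution that MRZ's mechanism covers. Section 4 compares the proof with its predecessors, and section 5 concludes.

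## 2 Scoring Rules and Peer Reports

The idea of treating a rating as a forecast of another rating is MRZ's, and it became known as peer prediction (Miller, Resnick, and Zeckhauser, 2005). We also take from MRZ the device of charging each buyer's reward to a third party. Transfers built from scoring rules and balanced in this way have a parallel history in Bayesian mechanism design; see d'Aspremont, Crémer, and Gérard-Varet (2004). Genericity in that literature refers to arbitrary joint distributions, so it does not by itself settle the conditionally independent case.

Later work maps out what peer prediction can achieve. Zhang and Chen (2014) characterize the information structures that can be elicited, and Frongillo and Witkowski (2017) describe truthful mechanisms geometrically. Kamble et al. (2018) reward agreement at a rate that depends on the answer agreed upon. We return to their argument in section 4.

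The tools we use are old. Our bet is the quadratic score of Brier (1950) for a single event, up to a term the buyer cannot influence. Witkowski and Parkes (2012), among others, use that score with binary signals. That a price or a posterior probability can generically reveal a finite signal is familiar from Radner (1979) and Geanakoplos and Polemarchakis (1982). Proving genericity by evaluating a polynomial at one point is also standard (e.g., Meek, 1995). Our contribution is to observe that, in MRZ's model, one binary forecast suffices however many signals there are, and that this shortens the proof.

## 3 A Mechanism with a Single Bet

### Formulation

The seller's type is $t\in\{1,\dots,T\}$, where $T\ge 2$, and it has prior probability $p(t)>0$.¹ The set of buyers $I$ is either $\{1,\dots,N\}$ with $N\ge3$, or $\{1,2,\dots\}$. Buyer $i$ privately observes a signal $S^i$ in $S=\{s_1,\dots,s_M\}$, where $M\ge2$. Given $t$, the signals are independent, and each equals $s$ with probability $f(s|t)>0$. The buyers and a center know $p$ and $f$.

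The buyers simultaneously make announcements $a^i\in S$. Given the profile $a$ of announcements, the center pays $\tau_i(a)$ to buyer $i$, who maximizes his expected transfer. Transfers are *balanced* if $\sum_i\tau_i(a)=0$ for every $a$. When $I$ is infinite, we require this sum to converge absolutely. Truthful reporting is a *strict Nash equilibrium* if, when the others are truthful, every buyer with every signal expects strictly more from announcing that signal than from announcing any other.

Eliminating $p(T)$ and each $f(s_M|t)$ by the adding-up constraints identifies $(p,f)$ with a point of $\mathbb R^d$, where $d=T-1+T(M-1)$. As in MRZ, a property is *generic* if the set of distributions for which it fails has a closure of Lebesgue measure zero. We use one standard fact: the zero set of a nonzero polynomial on $\mathbb R^d$ is closed and has measure zero.²

¹ MRZ leave $T\ge2$ implicit. With a single type, a buyer's expected transfers do not depend on his signal, so strict incentives are impossible. MRZ also assume that distinct types have distinct signal distributions, which we do not need.

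² Closedness follows from continuity. For the measure, use induction on $d$, the case $d=1$ being clear. View the polynomial as one in the last variable. Its leading coefficient is nonzero outside a null set of the other variables, and there it has finitely many roots. Now apply Fubini's theorem.

### The Mechanism

For distinct buyers $i$ and $j$, let

$$
x(s)=\Pr\left(S^j=s_1\mid S^i=s\right)=\frac{\sum_t p(t)\,f(s|t)\,f(s_1|t)}{\sum_t p(t)\,f(s|t)}. \tag{1}
$$

We first show that this number reveals the signal.

**Lemma 1:** *For generic $p$ and $f$, the numbers $x(s_1),\dots,x(s_M)$ are distinct.*

**Proof of Lemma 1:** Take two distinct signals $s$ and $s'$, named so that $s'\ne s_1$. Clearing denominators in (1) turns $x(s)=x(s')$ into an equation $D=0$, where $D$ is a polynomial on $\mathbb R^d$.

Evaluate (1) at the following point. Types are equally likely, type 1 always generates $s'$, and every other type generates a signal uniformly from $S\setminus\{s'\}$.³ Both denominators are positive. Signal $s'$ reveals type 1, so $x(s')=0$. Signal $s$ rules out type 1, so $x(s)=1/(M-1)$.

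Hence $D$ is not the zero polynomial, and its zero set is closed and null. So is the union of these sets over the finitely many pairs of signals. ■

The bet works as follows. A buyer who announces $a^i$ is charged $x(a^i)^2$, and he wins $2x(a^i)$ if a designated peer announces $s_1$. A third buyer takes the other side.

**Proposition 1 (MRZ):** *In the model above, for generic $p$ and $f$, some balanced transfers make truthful reporting a strict Nash equilibrium.*

**Proof of Proposition 1:** By Lemma 1, we may assume that the numbers $x(s)$ are distinct. For each buyer $i$, choose a peer $r(i)$ and a payer $k(i)$ so that $i$, $r(i)$, and $k(i)$ are three different buyers. Let $k(i)$ pay $i$ the (possibly negative) amount

$$
w_i=2^{-i}\left(2x(a^i)\,\mathbf 1\{a^{r(i)}=s_1\}-x(a^i)^2\right). \tag{2}
$$

Thus $\tau_i=w_i-\sum_{j:\,k(j)=i}w_j$. Since $|w_i|\le2^{-i}$, all sums converge absolutely.⁴ Each $w_i$ is received once and paid once, so the transfers balance.

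If $k(j)=i$, then $i$ is neither $j$ nor $r(j)$, so $w_j$ does not depend on $a^i$. Buyer $i$ therefore chooses $a^i$ to maximize the expectation of $w_i$. When his signal is $s$ and the others are truthful, this expectation is $2^{-i}$ times

$$
2x(a^i)\,x(s)-x(a^i)^2=x(s)^2-\left(x(s)-x(a^i)\right)^2. \tag{3}
$$

Because the values of $x$ are distinct, the unique maximizer is $a^i=s$. ■

To illustrate, take two equally likely types, with signal distributions $(\tfrac12,\tfrac13,\tfrac16)$ and $(\tfrac16,\tfrac13,\tfrac12)$. Then $x(s_1)=\tfrac5{12}$, $x(s_2)=\tfrac4{12}$, and $x(s_3)=\tfrac3{12}$. A buyer's winnings never depend on which of $s_2$ and $s_3$ his peer announces. Even so, he strictly prefers to report his own $s_2$ or $s_3$ correctly, because the two signals call for bets of different sizes.

³ This point need not satisfy the model's assumptions, such as positivity. It serves only to show that a polynomial on $\mathbb R^d$ is nonzero.

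⁴ The factor $2^{-i}$ can be dropped when $I$ is finite.

### Exceptional Distributions

The proof of the theorem is now complete. One might still ask whether the single bet gives up any distributions that MRZ can handle. Let $g(b|s)=\Pr(S^j=b\mid S^i=s)$. Their mechanism works when signals are *stochastically relevant*, meaning that the $M$ distributions $g(\cdot|s)$ are distinct. This can hold even though $x$ takes some value twice, as may happen when $f(s_1|t)$ does not depend on $t$. The remedy is to change what the buyer bets on.

**Proposition 2:** *If signals are stochastically relevant, there is a function $h:S\to[0,1]$ for which the following holds. When $\mathbf 1\{a^{r(i)}=s_1\}$ in (2) is replaced by $h(a^{r(i)})$, and $x(s)$ by $x_h(s)=\sum_b g(b|s)h(b)$, the transfers are balanced and truthful reporting is a strict Nash equilibrium.*

**Proof of Proposition 2:** For $s\ne s'$, the equation $x_h(s)=x_h(s')$ confines $h$ to a hyperplane in $\mathbb R^M$, since $g(\cdot|s)\ne g(\cdot|s')$. Finitely many hyperplanes cannot cover $[0,1]^M$, so some $h$ makes the values of $x_h$ distinct. The bound $|w_i|\le 2^{-i}$ still holds, because $2yz-y^2=z^2-(z-y)^2\in[-1,1]$ for $y,z\in[0,1]$. The proof of Proposition 1 now applies with $x_h$ in place of $x$. ■

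## 4 Alternative Proofs

Simplicity is partly a matter of judgment, so we set out what the two closest arguments require. Both can be balanced by a third party, exactly as ours is. The differences lie in the other steps.

MRZ first argue that stochastic relevance is generic. They write its failure as a system of inner-product equations involving differences of posteriors. Those differences themselves depend on $p$ and $f$, and the verification that the system holds only on a null set is left to a footnote. They then prove that the logarithmic score is strictly proper, using the strict form of Jensen's inequality. They note that the quadratic score would also serve, again applied to the whole forecast $g(\cdot|s)$. Our Lemma 1 proves a stronger statement than generic stochastic relevance, namely that one fixed coordinate of the forecast separates the signals. That strengthening is what lets the scalar identity (3) replace their scoring-rule lemma.

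Kamble et al. (2018, section 3) give a shorter incentive argument for the same model. Let $P(s,s')=\sum_t p(t)f(s|t)f(s'|t)$, and pay $P(s',s')^{-1/2}$ when a buyer and his peer both announce $s'$. A buyer with signal $s$ then maximizes $P(s,s')/\sqrt{P(s',s')}$ over $s'$. Since $P$ is an inner product of likelihood vectors, the Cauchy–Schwarz inequality makes honesty optimal. By its equality case, honesty is strictly optimal when no two of these vectors are proportional. They assume this condition, and their argument does not address balance. To obtain Proposition 1, one would add the third-party payments and apply the polynomial fact to a $2\times2$ minor of $f$.

Our proof shares those last two ingredients, with the example in Lemma 1 taking the place of the minor. It needs neither the inner-product representation, nor the Cauchy–Schwarz inequality, nor the analysis of its equality case. Indeed, the types play no part in our incentive argument, which uses only that $M$ numbers are distinct. The rule of Kamble et al. does retain one advantage: a single formula covers every stochastically relevant distribution, whereas we must choose $h$ on an exceptional null set.

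## 5 Conclusion

In MRZ's model, a buyer's signal can generically be recovered from the probability he assigns to one event. A quadratic bet on that event elicits the signal, and a third buyer can finance the bet without any effect on his own incentives. These observations prove MRZ's main theorem for any finite number of buyers from three upward, and for countably many.

Like the original, the result assumes that the center knows the distributions, and it does not exclude other equilibria. We have not revisited MRZ's extensions to sequential reporting and costly effort.
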